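\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\lambda}
\newcommand{\del}{\delta}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Multidimensional Optimal Dividend Problem:\\ Rate of the Diffusion Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the diffusion approximation of the optimal dividend problem for an insurer with $d$ dependent lines of business, which is ruined as soon as one line is. Claims have a finite third moment. If the shareholders recover the surplus of the surviving lines at ruin, then the value function of the $n$-scaled Cram\'er--Lundberg model is within $\mO(n^{-1/2}\ln n)$ of its diffusion limit, uniformly in the initial surplus. If part of that surplus is lost, the bound has a second term, determined by the claim tail. In the latter case, for $d\ge2$, a non-degenerate covariance, a positive total loading, and no reinsurance, we find the exact order of the uniform error: $n^{-1/2}\ln n$ for exponential tails and $n^{-(\alpha-2)/(2\alpha-2)}$ for Pareto tails of index $\alpha>3$. Under the same conditions, the one-line rate $n^{-1/2}$ of Cohen and Young \cite{CY2021} fails whenever claims are unbounded. The upper bounds allow dynamic reinsurance from a finite menu of contracts that leave some risk in every line, or from a uniformly non-degenerate menu under a higher moment condition. Without reinsurance, we also turn nearly optimal diffusion strategies into nearly optimal Cram\'er--Lundberg strategies. The proofs need neither a formula for the limiting value function nor its differentiability. They also give the bound $\mO(n^{-1/2}\ln n)$ for a class of convex singular control problems with state constraints in polyhedral cones.

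\medskip
{\bf Keywords}: Optimal dividends, multidimensional singular control, Cram\'er--Lundberg risk process, diffusion approximation, rate of convergence.

\medskip
{\bf AMS 2020 Subject Classification:} Primary: 91G05, 93E20. Secondary: 45K05, 60G51.

\medskip
{\bf JEL Classification:} G22, C61.
\end{abstract}

\section{Introduction}

Dividend problems are posed for the Cram\'er--Lundberg (CL) model, but they are often solved only after that model has been replaced by a diffusion. One then wants to know how much the replacement costs. For one line of business and bounded dividend rates, B\"auerle \cite{B2004} proves that the value functions converge as the scaling factor $n$ grows. Cohen and Young \cite{CY2021} allow singular dividend payments and, for light-tailed claims, obtain the rate $\mO(n^{-1/2})$. Their proof inserts the explicit limiting value function into the variational inequality of the CL model. They leave open the rate in more general settings, and they point out that weak-convergence methods for singular control, as in Cohen \cite{C2021}, give no rate.

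We address this question in a setting in which the explicit solution is lost. The insurer has $d$ lines with common shocks, and it is ruined when its surplus leaves the positive orthant. Versions of this problem are studied by Czarna and Palmowski \cite{CP2011}, Azcue, Muler, and Palmowski \cite{AMP2019}, and Azcue and Muler \cite{AM2021}. We assume that claims have a finite third moment and that the shareholders recover a fraction $\beta$ of the surplus of the surviving lines at ruin.

For $\beta=1$, Theorem \ref{thm:value} bounds the error by $\mO(n^{-1/2}\ln n)$ in every dimension, even if the covariance matrix is singular. The power of $n$ cannot be improved. For $\beta<1$, the bound has an additional, tail-dependent term. The theorem allows dynamic reinsurance under Assumption \ref{ass}. Without reinsurance, Theorem \ref{thm:policy} constructs from a nearly optimal diffusion strategy a randomized feedback strategy for the CL model, with an additional loss of the same order.

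The tail-dependent term reflects an effect that does not occur with one line. A diffusion reaches the boundary continuously, so the insurer can pay out the surplus of the healthy lines at the last moment. In the CL model, ruin comes as a surprise, and protection against it costs capital. Theorem \ref{thm:exact} determines the exact order of the uniform error for exponential, Weibull, lognormal, and Pareto tails, if $d\ge2$, $\beta<1$, the covariance is non-degenerate, the total loading is positive, and there is no reinsurance. In each case, the error is of larger order than $n^{-1/2}$. Finally, Theorem \ref{thm:state} treats Brownian control problems with state constraints, of the type considered by Atar and Budhiraja \cite{AB2006}. For convex Lipschitz costs on a polyhedral cone, and under controllability, coercivity, and boundary non-degeneracy conditions, replacing the Brownian motion by scaled compound Poisson noise changes the value by $\mO(n^{-1/2}\ln n)$.

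The earlier rates closest to ours rest on the smoothness of the limit. Cohen and Young \cite{CY2020}, Liang, Liang, and Young \cite{LLY2020}, and Azcue et al.\ \cite{ALMY2023} use explicit limiting solutions of ruin and drawdown problems. Abeille, Bouchard, and Croissant \cite{ABC2023} consider regular controls on the whole line, and their rate is governed by the H\"older exponent of the second derivative of the limit. For stochastic networks whose limit is a multidimensional singular control problem, Budhiraja and Ghosh \cite{BG2012} prove convergence of the value functions without a rate. We know of no earlier rate for the multidimensional dividend problem.

When the limit is not smooth, the standard tool is Krylov's \cite{K1997} observation that a mollified supersolution of a Bellman equation with constant coefficients is again a supersolution; see also Barles and Jakobsen \cite{BJ2002}. For a Lipschitz function mollified at scale $\epsilon$, Taylor's formula gives an error of order $\epsilon+n^{-1/2}\epsilon^{-2}$, which is $n^{-1/6}$ at best, even before one deals with the boundary. We keep Krylov's observation but use two mollifiers. We construct probability densities $\rho$ and $\nu$ such that the CL operator applied to $\rho*u$ \emph{equals} the diffusion operator applied to $\nu*u$, for every $u$. There is then no Taylor remainder, and the error is governed by the first moments of $\rho$ and $\nu$, which are $\mO(n^{-1/2}\ln n)$. The construction borrows the geometric-series majorant of Rubio de Francia \cite{RdF1984}. The idea of reading a feedback control from occupation measures, used in Theorem \ref{thm:policy}, is also classical; see Kurtz and Stockbridge \cite{KS1998}.

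Section \ref{sec:model} presents the models and estimates the time the surplus spends near the boundary. Section \ref{sec:asymp} constructs the mollifiers and proves the three theorems about dividends. Section \ref{sec:state} deals with state constraints, and Appendix \ref{app} contains the calculation behind the mollifiers.

\section{Risk model with several lines}\label{sec:model}

\subsection{Scaled Cram\'er--Lundberg model and its diffusion approximation}

Let $K=[0,\infty)^d$, $\one=(1,\dots,1)$, and $s(x)=x_1+\dots+x_d$. Inequalities between vectors, monotonicity, and the operations $x^\pm$, $\wedge$, and $\vee$ are componentwise. Claim events occur at rate $\la>0$, and each produces an independent copy of a random vector $Y\in K$. The lines are independent if at most one coordinate of $Y$ is non-zero.

The insurer chooses reinsurance from a menu $A$, a Borel subset of a Polish space. Under contract $a$, it retains $Y^a=R(a,Y)$, with $0\le R(a,y)\le y$, and its mean net income per unit time is $\mu^a\in\R^d$. Both $R$ and $\mu$ are Borel. Set $\Sigma^a=\la\E\big(Y^a(Y^a)^\top\big)$. By \emph{no reinsurance}, we mean that $A$ is a single point and $Y^a=Y$; we then omit $a$.

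\begin{assumption}\label{ass}
We have $\sup_a|\mu^a|<\infty$ and $\inf_{a,i}\Sigma^a_{ii}>0$, and one of the following holds:
\begin{enumerate}
\item[(F)] $A$ is finite, and $\E|Y|^3<\infty$.
\item[(E)] The matrices $\Sigma^a$ are uniformly positive definite, and $\E|Y|^{d+5}<\infty$.
\end{enumerate}
\end{assumption}

This assumption is in force in Sections \ref{sec:model} and \ref{sec:asymp}. It implies
\begin{equation}\label{eq:c0}
c_0:=\inf_{a,i}\ \la\int_0^1\E(Y^a_i-w)^+dw>0.
\end{equation}
Otherwise, some $Y_i^a$ would tend to $0$ in probability along a sequence of contracts, and $\Sigma^a_{ii}$ would tend to $0$ by dominated convergence.

We use the scaling of \cite{B2004,CY2021}, and we write
\[
h=\frac1{\sqrt n},\qquad \eta=\frac{\ln n}{\sqrt n}.
\]
In the scaled CL model, claim events occur at rate $n\la$, the retained claim is $hY^a$, and the premium rate is $c_n^a=\mu^a+\sqrt n\,\la\E Y^a$. For a predictable $A$-valued process $\{a_t\}$, let $Z_t$ equal premiums minus retained claims during $[0,t]$. In the diffusion model, $Z_0=0$ and $dZ_t=\mu^{a_t}dt+(\Sigma^{a_t})^{1/2}dB_t$ for a standard Brownian motion $B$. Throughout, $n\ge N$ for a sufficiently large $N$; in particular, all coordinates of $c_n^a$ are positive, by \eqref{eq:c0}. Positive constants $C$ and $c$ may change from line to line. They do not depend on $n$, the contract, the initial surplus, or the strategy.

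A \emph{strategy} $\pi=(a,D,\zeta)$ for the initial surplus $x$ consists of a predictable reinsurance process, an adapted, right-continuous, non-decreasing dividend process $D$ with $D_{0-}=0$, and a stopping time $\zeta$ at which the business closes. We require
\[
X_t:=x+Z_t-D_t\in K\quad\text{for }0\le t<\zeta,
\]
and $D_t=D_{\zeta-}$ for $t\ge\zeta$. Whenever we shorten $\zeta$, we cancel the dividends due at or after the new closing time. The filtered probability space, which satisfies the usual conditions, is part of the strategy, so randomization is allowed.

If $X_\zeta\in K$, the closing is orderly, and the shareholders receive the surplus. If $X_\zeta\notin K$, the insurer is \emph{ruined}, and they receive a fraction $\beta\in[0,1]$ of the surplus of the surviving lines. Thus, for a discount rate $\del>0$, the payoff is
\[
P(x;\pi)=\E\left[\int_{[0,\zeta)}e^{-\del t}\,ds(D_t)+e^{-\del\zeta}g(X_\zeta)\right],\qquad
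g(y)=\begin{cases}s(y),&y\in K,\\ \beta s(y^+),&y\notin K.\end{cases}
\]
Discounted terms at an infinite time are zero. For $x\in K$, let $V_n(x)$ and $V_D(x)$ be the suprema of the payoff in the CL model and the diffusion model, respectively. We omit the subscripts $n$ and $D$ in statements that apply to both models.

The right to close voluntarily adds no value, because the insurer could instead pay out its whole surplus and continue. For $d=1$ and no reinsurance, $V_n$ and $V_D$ are the value functions of \cite{CY2021}. For $\beta=0$ and no reinsurance, $V_n$ is the value function of \cite{AM2021} without switching or penalty; positive weights on the dividends of the lines can be absorbed by a change of units. In the diffusion model, $X_\zeta\in K$, so $V_D$ does not depend on $\beta$.

\subsection{Franchise value}

Define $G^a=\del-L^a$, in which
\begin{align*}
L_n^a\phi(x)&=\mu^a\cdot\nabla\phi(x)+n\la\,\E\big[\phi(x-hY^a)-\phi(x)+hY^a\cdot\nabla\phi(x)\big],\\
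L_D^a\phi(x)&=\mu^a\cdot\nabla\phi(x)+\tfrac12\operatorname{tr}\big(\Sigma^a\nabla^2\phi(x)\big).
\end{align*}
We also allow an integrable, $\mathcal F_0$-measurable initial surplus $\xi\in\R^d$; necessarily $\zeta=0$ on $\{\xi\notin K\}$. Suppose $\phi\in C^2(\R^d)$ is non-decreasing, with bounded first and second derivatives. Dividends can only decrease $\phi(X)$, so It\^o's formula gives
\begin{equation}\label{eq:dynkin}
\E\big[e^{-\del T}\phi(X_T)\big]+\E\int_0^Te^{-\del t}G^{a_t}\phi(X_t)\,dt\le\E\phi(\xi)
\end{equation}
for every stopping time $T\le\zeta$. Integrability follows from $|X_{t\wedge\zeta}|\le C\big(|\xi|+\sup_{t'\le t}|Z_{t'}|\big)$.

Let $T$ be a stopping time, and let $F\in\mathcal F_T$ be a subset of $\{T<\zeta\}$ of positive probability. Under the probability measure proportional to $e^{-\del T}1_F\,d\Pb$, the part of a strategy after $T$ is a strategy with initial surplus $X_T$. We refer to this as \emph{restarting at $T$}.

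Set $f^a(x)=s(\mu^a)-\del s(x)$, which is bounded above on $K$, and define
\[
J(\xi;\pi)=\E\int_0^\zeta e^{-\del t}f^{a_t}(X_t)\,dt,\qquad v(x)=\sup_\pi J(x;\pi),\quad x\in\R^d.
\]
We call $v$ the \emph{franchise value}. It is bounded, non-negative, and zero outside $K$. It is non-decreasing because excess surplus can be paid out at once. Integrating $e^{-\del t}s(X_t)$ by parts yields, for $x\in K$,
\begin{equation}\label{eq:decomp}
P(x;\pi)=s(x)+J(x;\pi)+\E\big[e^{-\del\zeta}s(X_\zeta^-)\big]-(1-\beta)\Lambda,
\end{equation}
in which $\Lambda=\E\big[e^{-\del\zeta}s(X_\zeta^+);\,X_\zeta\notin K\big]$. In particular, $V_D=s+v_D$ on $K$.

\subsection{Estimates near the boundary}

For the diffusion model, the next two lemmas hold with any $h\in(0,1]$.

\begin{lemma}\label{lem:bdry}
In either model, consider a strategy with initial surplus $\xi\in K$, and let $m_i(I)=\E\int_0^\zeta e^{-\del t}1_I(X^i_t)\,dt$. Then, for every $i$ and $y\ge0$,
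\begin{align}
m_i([y,y+h])&\le Ch\min\big(1,\ y+h,\ \E\xi_i+h\big),\label{eq:occ}\\
\E\big[e^{-\del\zeta}(X^i_\zeta)^-\big]&\le Ch,\label{eq:deficit}\\
m_i([0,\infty))&\le C(\E\xi_i+h).\label{eq:life}
\end{align}
\end{lemma}

\begin{proof}
For a function $\phi$ of the $i$th coordinate alone, Taylor's formula gives
\begin{equation}\label{eq:oneD}
L_n^a\phi(u)=\mu_i^a\phi'(u)+\la\int_0^\infty\phi''(u-hw)\,\E(Y_i^a-w)^+dw.
\end{equation}
The same formula, with $\phi''(u)$ in the integral, gives $L_D^a\phi(u)$.

First, choose a $C^2$ function $\phi$ that vanishes to the left of $y-4$ and whose derivative behaves as follows. It rises from $0$ to $1$ on $[y-4,y-3]$, with $\phi''\le2$, and it equals $1$ on $[y-3,y-2h]$. It falls to $0$ on $[y-2h,y+2h]$, with $\phi''\le-1/(4h)$ on $[y-h,y+h]$, and it vanishes thereafter. Then $0\le\phi\le6$, and \eqref{eq:c0} and \eqref{eq:oneD} imply $G^a\phi\ge-C+\frac{c_0}{4h}1_{[y,y+h]}$. By \eqref{eq:dynkin},
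\begin{equation}\label{eq:occ1}
m_i([y,y+h])\le Ch,\qquad\text{and hence}\qquad m_i([0,y+2h])\le C(y+h).
\end{equation}

Second, change $\phi'$ to equal $1$ on all of $(-\infty,y-2h]$, and normalize $\phi(0)=0$. Now $\phi$ is concave, $-u^-\le\phi(u)\le\min(u^+,y+2h)$, and $G^a\phi\ge-C1_{[0,y+2h]}+\frac{c_0}{4h}1_{[y,y+h]}$ on $[0,\infty)$. If $O$ denotes the left side of \eqref{eq:deficit}, then
\begin{equation}\label{eq:occ2}
m_i([y,y+h])\le Ch\Big\{\min(\E\xi_i,\,y+2h)+O+m_i([0,y+2h])\Big\}\le Ch(y+h+O).
\end{equation}

Third, we bound $O$. It is zero in the diffusion model, and it is at most $n\la h\E Y_i/\del<\infty$ in the CL model. For $l>0$, the compensation formula and \eqref{eq:occ2} give
\[
O\le lh+n\la\int\E(hY_i-lh-u)^+m_i(du)\le lh+C(h+O)\sum_{k\ge0}(k+1)\,\E(Y_i-l-k)^+.
\]
Because $\E Y_i^3<\infty$, the series tends to $0$ as $l\to\infty$. Fix $l$ so that the last term is at most $(h+O)/2$. This proves \eqref{eq:deficit}.

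Finally, take a concave $C^2$ function $\phi$ with bounded derivatives, $\phi(0)=0$, and $\phi'(u)=e^{-\gamma u}$ for $u\ge-1$. For $u\ge0$,
\[
G^a\phi(u)\ge\del\phi(u)+\big(c_0\gamma-|\mu^a_i|\big)e^{-\gamma u}\ge c,
\]
if $\gamma$ is a large constant. Thus, \eqref{eq:dynkin} and \eqref{eq:deficit} imply \eqref{eq:life}. Inserting \eqref{eq:deficit} and \eqref{eq:life} into \eqref{eq:occ2}, and recalling \eqref{eq:occ1}, we obtain \eqref{eq:occ}.
\end{proof}

We will use \eqref{eq:occ} in the following form. Let $\varphi$ be a probability density on $\R$ with $|\varphi'|\le C\varphi/h$ and $\int|u|\varphi(u)\,du\le C\eta$, and let $\bar\varphi(u)=\int_u^\infty\varphi$. Both $\varphi$ and $\bar\varphi$ vary by at most a constant factor on an interval of length $h$. Therefore,
\begin{equation}\label{eq:layer}
\int(\varphi+\bar\varphi)\,dm_i\le C\int_0^\infty\big\{(u+h)\varphi(u)+\bar\varphi(u)\big\}du\le C\eta.
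\end{equation}

\begin{lemma}\label{lem:shift}
In either model, let $\pi=(a,D,\zeta)$ be a strategy for $\xi$, with surplus $X$, and let $\xi'$ be another initial surplus. Let $\pi'$ use the same reinsurance and dividends and close at $\zeta'=\zeta\wedge\inf\{t\ge0:X_t+\xi'-\xi\notin K\}$. Then,
\[
J(\xi';\pi')\ge J(\xi;\pi)-C\big(\E|\xi-\xi'|+h\big).
\]
\end{lemma}

\begin{proof}
Before $\zeta'$, the two running rewards differ by at most $C|\xi-\xi'|$. On $\{\zeta'<\zeta\}$, right-continuity gives $X^i_{\zeta'}\le|\xi-\xi'|$ for some $i$. Split this event according to $i$, and restart at $\zeta'$. By \eqref{eq:life}, the reward that $\pi$ earns after $\zeta'$ has expectation at most $C(\E|\xi-\xi'|+h)$.
\end{proof}

It follows from \eqref{eq:life} and Lemma \ref{lem:shift} that
\begin{equation}\label{eq:lip}
v(x)\le C(x_i+h)\quad\text{on }K,\qquad |v(x)-v(y)|\le C(|x-y|+h)\quad\text{on }\R^d.
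\end{equation}
For $v_D$, these inequalities hold with $h=0$. The next lemma shows that the diffusion never needs a large surplus.

\begin{lemma}\label{lem:cap}
There exists $b\ge1$ with the following property. For every $x\in K$ and every diffusion strategy $\pi$ for $x$, there is a diffusion strategy $\tilde\pi$ for $x\wedge b\one$ whose surplus stays in $[0,b]^d$ up to and including its closing time, and $J_D(x\wedge b\one;\tilde\pi)\ge J_D(x;\pi)$. In particular, $v_D(x)=v_D(x\wedge b\one)$.
\end{lemma}

\begin{proof}
Let $D^b_t=\sup_{t'\le t}(x+Z_{t'}-b\one)^+$, $W=x+Z-D^b$, and $\Gamma=(D^b-D)^+$. The strategy $\tilde\pi$ uses the same reinsurance, pays $D\vee D^b-(x-b\one)^+$, and closes at $\tilde\zeta=\zeta\wedge\inf\{t:\min_iW^i_t\le0\}$. Before closing, its surplus is $X\wedge W=X-\Gamma$. Hence, up to $\tilde\zeta$, it earns $\del I$ more than $\pi$, in which $I=\E\int_0^{\tilde\zeta}e^{-\del t}s(\Gamma_t)\,dt$.

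Let $\psi(u)=(1-u/b)^2$. We have $\psi(b)=\psi'(b)=0$ and $L_D^a\psi\le C/b$ on $[0,b]$. Moreover, $d\Gamma^i\le dD^{b,i}$, and $D^{b,i}$ increases only when $W^i=b$, including at time $0$. The product rule, therefore, gives
\[
\sum_i\E\big[e^{-\del\tilde\zeta}\,\Gamma^i_{\tilde\zeta}\,\psi(W^i_{\tilde\zeta})\big]\le CI/b.
\]
On $\{\tilde\zeta<\zeta\}$, some $W^i_{\tilde\zeta}$ equals $0$, and then $X^i_{\tilde\zeta}=\Gamma^i_{\tilde\zeta}\psi(W^i_{\tilde\zeta})$. Restart at $\tilde\zeta$, and use \eqref{eq:life} with $h\downarrow0$. We see that $\pi$ earns at most $CI/b$ after $\tilde\zeta$, with $C$ independent of $b\ge1$. It suffices to take $b\ge C/\del$.
\end{proof}

\section{Asymptotic analysis}\label{sec:asymp}

\subsection{Mollifiers that exchange $G_n$ and $G_D$}

By a \emph{kernel}, we mean a positive, smooth probability density $\nu$ on $\R^d$ that has a finite first moment and for which $\partial^\alpha\nu/\nu$ is bounded for every multi-index $\alpha$. We denote its $i$th marginal density by $\nu_i$, and we set $\bar\nu_i(u)=\int_u^\infty\nu_i$.

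\begin{proposition}\label{prop:kernel}
For every $n\ge N$, there exist a kernel $\rho$, independent of $a$, and kernels $\nu^a$ and $\tilde\nu^a$ such that
\begin{equation}\label{eq:kerbounds}
\int|z|\rho(z)\,dz\le C\eta,\qquad|\nabla\rho|\le\frac Ch\,\rho,\qquad\frac\rho2\le\nu^a,\ \tilde\nu^a\le2\rho,
\end{equation}
and, for every $a\in A$ and every Borel function $u$ of at most linear growth,
\begin{equation}\label{eq:exchange}
G_n^a(\rho*u)=G_D^a(\nu^a*u),\qquad G_D^a(\rho*u)=G_n^a(\tilde\nu^a*u).
\end{equation}
\end{proposition}

\begin{proof}
Let $\widehat G_n^a$ and $\widehat G_D^a$ be the Fourier multipliers of the two operators. Their real parts are at least $\del$, and both equal $\del$ at the origin. In Appendix \ref{app}, we construct, for each $M\ge1$, real functions $\kappa^a$ and a common majorant $\kappa^*\ge|\kappa^a|$ such that
\begin{gather}
1+\widehat{\kappa^a}=\widehat G_n^a/\widehat G_D^a\quad\text{on the ball of radius }1/(Mh)\text{ about }0,\label{eq:symbol}\\
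\int\kappa^*(z)\,dz\le\frac CM,\qquad\int|z|\kappa^*(z)\,dz\le C\eta,\label{eq:kappa}
\end{gather}
with $C$ independent of $M$. Fix $M$, independent of $n$, so that $q:=4\int\kappa^*\le1/2$.

Choose a kernel $\omega$ whose Fourier transform is supported in the unit ball. For instance, normalize $|\varphi|^2*\exp\big(-\sqrt{1+|\cdot|^2}\big)$, in which $\widehat\varphi\ne0$ is smooth and supported in the ball of radius $1/2$. Write $\omega_{Mh}(z)=(Mh)^{-d}\omega(z/(Mh))$. With $\star k$ denoting the $k$th convolution power, define
\[
\rho=(1-q)\sum_{k\ge0}(4\kappa^*)^{\star k}*\omega_{Mh},\qquad
\nu^a=\rho+\kappa^a*\rho,\qquad
\tilde\nu^a=\sum_{k\ge0}(-\kappa^a)^{\star k}*\rho.
\]
The density $\rho$ is a mixture of translates of $\omega_{Mh}$, so $|\partial^\alpha\rho|\le C_\alpha h^{-|\alpha|}\rho$. Its first moment is at most
\[
Ch+4\sum_{k\ge1}kq^{k-1}\int|z|\kappa^*(z)\,dz\le C\eta.
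\]
By construction, $\kappa^**\rho\le\rho/4$. Hence, $|\nu^a-\rho|\le\rho/4$ and $|\tilde\nu^a-\rho|\le\rho/3$. In the same way, every derivative of $\nu^a$ and $\tilde\nu^a$ is bounded by a multiple of $\rho$. Both functions integrate to $1$ because $\widehat{\kappa^a}(0)=0$. Thus, they are kernels, and \eqref{eq:kerbounds} holds.

Finally, $\widehat\rho$ is supported in the ball in \eqref{eq:symbol}. The Fourier transforms of $\nu^a$ and $\tilde\nu^a$ are $(1+\widehat{\kappa^a})\widehat\rho$ and $\widehat\rho/(1+\widehat{\kappa^a})$, respectively. Therefore, $G_D^a\nu^a=G_n^a\rho$ and $G_n^a\tilde\nu^a=G_D^a\rho$. These functions are integrable against $1+|z|$, and convolving them with $u$ gives \eqref{eq:exchange}.
\end{proof}

\subsection{Approximating $V_n$ by $V_D$}

The kernels have unbounded support, so they reach across the boundary of $K$, where $v$ fails to be a supersolution. The next lemma bounds the effect of this failure.

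\begin{lemma}\label{lem:super}
In either model, for every $a\in A$, every kernel $\nu$, and every $x\in\R^d$,
\[
G^a(\nu*v)(x)\ge\nu*(f^a1_K)(x)-C\sum_i\nu_i(x_i),
\]
with $C$ independent of $\nu$.
\end{lemma}

\begin{proof}
First, $v$ is continuous on $K$. For $v_D$, this is \eqref{eq:lip}. For $v_n$, waiting a short time $t$, and closing if a claim occurs in the meantime, gives $v_n(y)\ge e^{-(\del+n\la)t}v_n(y+c_n^at)-\mO(t)$, locally uniformly in $y\in K$. Continuity follows because $v_n$ is non-decreasing and all coordinates of $c_n^a$ are positive.

Keep the contract $a$ fixed, and let $\tau_y=\inf\{t\ge0:y+Z_t\notin K\}$. Let $F$ be the event that $y+Z$ stays in $K$ during $[0,t]$. Then, for all $y\in\R^d$,
\begin{equation}\label{eq:dpp}
v(y)\ge\E\left[\int_0^{t\wedge\tau_y}e^{-\del t'}f^a(y+Z_{t'})\,dt'+e^{-\del t}v(y+Z_t)1_F\right].
\end{equation}
Indeed, pay nothing before time $t$, and close at $\tau_y$ on $F^c$. On $F$, pay the surplus down to the nearest point of a grid at time $t$, and follow a nearly optimal strategy for that point. Continuity gives \eqref{eq:dpp} as the mesh tends to $0$.

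Let $I^i_t=\inf_{t'\le t}Z^i_{t'}$ and $S_i=Z^i_t-I^i_t$. By \eqref{eq:lip}, with $h=0$ for the diffusion,
\[
v(y+Z_t)1_{F^c}\le C\sum_i(S_i+h)\,1\{-Z_t^i\le y_i\le-I_t^i\}.
\]
The interval on the right has length $S_i$, and $\nu_i$ is Lipschitz. Hence,
\begin{equation}\label{eq:return}
\int\nu(x-y)\,\E\big[v(y+Z_t)1_{F^c}\big]dy\le C\sum_i\E\Big[(S_i^2+hS_i)\Big(\nu_i(x_i)+\|\nu_i'\|_\infty\sup_{t'\le t}|Z_{t'}|\Big)\Big].
\end{equation}
Now let $t\downarrow0$, with $n$ fixed. For the diffusion, $\E S_i^2\le Ct$ and $\E\big[S_i^2\sup_{t'\le t}|Z_{t'}|\big]=\mO(t^{3/2})$. For the CL model, $S_i$ is at most the premium income, which is at most $Ct/h$; thus, $S_i^2+hS_i\le Ct+\mO(t^2)$. In both cases, \eqref{eq:return} is at most $Ct\sum_i\nu_i(x_i)+o(t)$.

Divided by $t$, the expected integral in \eqref{eq:dpp} tends to $f^a(y)1_K(y)$ for $y\notin\partial K$, and it is dominated by a multiple of $1+|y|$. Integrating \eqref{eq:dpp} against $\nu(x-y)\,dy$, we obtain
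\[
\nu*v(x)-e^{-\del t}\,\E\big[\nu*v(x+Z_t)\big]\ge t\Big\{\nu*(f^a1_K)(x)-C\sum_i\nu_i(x_i)\Big\}+o(t).
\]
Because $\nu*v$ is smooth with bounded derivatives, the lemma follows.
\end{proof}

\begin{proposition}\label{prop:franchise}
For every initial surplus $\xi\in K$ and every strategy $\pi$ of the respective model,
\[
J_n(\xi;\pi)\le\E v_D(\xi)+C\eta,\qquad J_D(\xi;\pi)\le\E v_n(\xi)+C\eta.
\]
In particular, $|v_n-v_D|\le C\eta$ on $\R^d$.
\end{proposition}

\begin{proof}
Let $U=\rho*v_D$. This function is smooth, non-negative, and non-decreasing, and $|U-v_D|\le C\eta$ by \eqref{eq:lip} and \eqref{eq:kerbounds}. By \eqref{eq:exchange} and Lemma \ref{lem:super},
\[
G_n^aU(x)=G_D^a(\nu^a*v_D)(x)\ge\nu^a*f^a(x)-\nu^a*(f^a1_{K^c})(x)-C\sum_i\rho_i(x_i).
\]
We have $\nu^a*f^a\ge f^a-C\eta$ and $f^a(x-z)\le C\big(1+s(x^-)+|z|\big)$. Also, $x-z\notin K$ means that $z_i>x_i$ for some $i$. Consequently, on all of $\R^d$,
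\begin{equation}\label{eq:U}
G_n^aU\ge f^a-Ce,\qquad e(x):=\eta+\sum_i\big\{\rho_i(x_i)+\bar\rho_i(x_i)+x_i^-\big\}.
\end{equation}
Because $X_t\in K$ before $\zeta$, inequalities \eqref{eq:dynkin} and \eqref{eq:layer} imply
\[
J_n(\xi;\pi)\le\E U(\xi)+C\,\E\int_0^\zeta e^{-\del t}e(X_t)\,dt\le\E v_D(\xi)+C\eta.
\]
For the second inequality, repeat the argument with the models interchanged, using $U=\rho*v_n$ and $G_D^aU=G_n^a(\tilde\nu^a*v_n)$.
\end{proof}

It remains to control $\Lambda$ in \eqref{eq:decomp}, the surplus exposed to a sudden ruin. To that end, we set aside a buffer in each line. Define
\[
H(u)=\sum_i\E\big[\big((Y_i-u)^+\big)^2\big],\qquad u\ge0.
\]

\begin{lemma}\label{lem:buffer}
Let $x\in[0,b]^d$, $u\ge0$, and $r=(u+1)h\le1$. A CL strategy $\pi$ for $x-r\one$ is also a strategy for $x$, and
\[
P_n(x;\pi)\ge s(x)+J_n(x-r\one;\pi)-C\big(r+H(u)\big).
\]
\end{lemma}

\begin{proof}
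If $x-r\one\notin K$, then $\zeta=0$, and the claim is immediate. Otherwise, let $X$ be the surplus started from $x-r\one$, so the actual surplus is $X+r\one$. The buffer lowers $J$ by at most $dr$. By \eqref{eq:decomp}, it suffices to prove $\Lambda\le CH(u)$ for the actual surplus.

Let $F=\{X_\zeta+r\one\notin K\}$. By the compensation formula and \eqref{eq:occ},
\begin{align*}
\E\big[e^{-\del\zeta};F\big]&\le n\la\sum_i\int\Pb(hY_i>r+y)\,m_i(dy)\\
&\le C\sum_i\sum_{k\ge0}(k+1)\,\Pb(Y_i>u+1+k)\le CH(u).
\end{align*}
This bound does not depend on the initial surplus. Restarting at $T_k=\inf\{t:s(X_t)\ge k\}$ gives $\E[e^{-\del\zeta};F,\,T_k<\zeta]\le CH(u)\,\E e^{-\del T_k}$. On $F$,
\[
s\big((X_\zeta+r\one)^+\big)\le d+s(X_{\zeta-})\le d+\sum_{k\ge0}1\{T_k<\zeta\}.
\]
Finally, because $x\in[0,b]^d$,
\[
\sum_{k\ge0}\E e^{-\del T_k}\le\del\int_0^\infty e^{-\del t}\,\E\Big[1+\sup_{t'\le t}s(x+Z_{t'})\Big]dt\le C.
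\]
Together, these inequalities give $\Lambda\le CH(u)$.
\end{proof}

Define
\begin{equation}\label{eq:rate}
r_n=\min_{u\ge0}\left\{\frac{u+1}{\sqrt n}+H(u)\right\},\qquad
\eps_n=\begin{cases}\dfrac{\ln n}{\sqrt n},&\beta=1\text{ or }d=1,\\[2ex]\dfrac{\ln n}{\sqrt n}+r_n,&\text{otherwise.}\end{cases}
\end{equation}
Because $H(u)\le C/u$, we always have $r_n=\mO(n^{-1/4})$. If $|Y|$ has an exponential moment, then $r_n=\mO(n^{-1/2}\ln n)$. Define the buffer $r_n^*$ to be $0$ in the first case of \eqref{eq:rate} and to be $(u+1)h$, for a minimizing $u$, in the second.

\begin{thm}\label{thm:value}
Under Assumption {\rm\ref{ass}}, there exist $C$ and $N$ such that, for all $n\ge N$ and $x\in K$,
\[
-C\eps_n\le V_n(x)-V_D(x)\le C\,\frac{\ln n}{\sqrt n}.
\]
\end{thm}

\begin{proof}
By \eqref{eq:decomp}, \eqref{eq:deficit}, and Proposition \ref{prop:franchise}, $V_n\le s+v_n+Ch\le V_D+C\eta$. If $\beta=1$ or $d=1$, then $(1-\beta)\Lambda=0$, so $V_n\ge s+v_n\ge V_D-C\eta$.

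In the remaining case, first pay the surplus down to $x'=x\wedge b\one$. Lemma \ref{lem:buffer}, Proposition \ref{prop:franchise}, \eqref{eq:lip}, and Lemma \ref{lem:cap} give
\[
V_n(x)-s(x)\ge v_n(x'-r_n^*\one)-Cr_n\ge v_D(x')-C\eps_n=v_D(x)-C\eps_n.\qedhere
\]
\end{proof}

\begin{remark}
The uniform error is never of smaller order than $n^{-1/2}$. Indeed, $V_D(0)=0$, whereas paying out all premiums until the first claim gives $V_n(0)\ge s(c_n^a)/(n\la+\del)\ge c/\sqrt n$. For $d=1$, our bound exceeds that of \cite{CY2021} by the factor $\ln n$, but it covers heavy tails. For $d\ge2$ and $\beta<1$, Theorem \ref{thm:exact} shows that the logarithm cannot be removed in general. We do not know whether it can be removed for $d\ge2$ and $\beta=1$. \qed
\end{remark}

\subsection{$\mO(\eps_n)$-optimality of a smoothed diffusion strategy}

In this subsection, there is no reinsurance. With one line, one can use the barrier of the diffusion model in the CL model. With several lines, we have no description of the free boundary, so we transfer the occupation measures of a strategy instead.

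By Lemma \ref{lem:cap}, it suffices to consider $x\in[0,b]^d$ and a diffusion strategy $\pi$ whose surplus $X$ stays in $[0,b]^d$; any initial surplus above $b$ is paid out first. Suppose $\Pb(\zeta>0)>0$, because immediate closing has the same payoff in both models. Define finite measures on $[0,b]^d$ by
\begin{align*}
m(I)&=\E\int_0^\zeta e^{-\del t}1_I(X_t)\,dt,\qquad q_0(I)=\E\big[e^{-\del\zeta}1_I(X_\zeta)\big],\\
q_i(I)&=\E\int_{[0,\zeta)}e^{-\del t}\int_0^11_I(X_{t-}-\theta\Delta D_t)\,d\theta\,dD^i_t,\qquad i=1,\dots,d.
\end{align*}
With the kernels of Proposition \ref{prop:kernel}, set
\[
\bar m(y)=\int\tilde\nu(z-y)\,m(dz),\qquad p_i(y)=\frac1{\bar m(y)}\int\rho(z-y)\,q_i(dz),\quad i=0,\dots,d.
\]
The CL strategy $\pi_n$, with surplus $\widetilde X$, is as follows. At time $0$, draw a vector $\Theta$ with density $\rho$. Line $i$ pays dividends at the rate $p_i(\widetilde X_t-\Theta)$. The business closes at the hazard rate $p_0(\widetilde X_t-\Theta)$, and it closes at once if $\widetilde X^i_t<\max(r_n^*,\Theta_i)$ for some $i$.

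\begin{thm}\label{thm:policy}
Suppose Assumption {\rm\ref{ass}} holds and there is no reinsurance. There exist $C$ and $N$ such that, for all $n\ge N$ and all $x$ and $\pi$ as above,
\[
V_n(x)-P_n(x;\pi_n)\le V_D(x)-P_D(x;\pi)+C\eps_n.
\]
\end{thm}

\begin{proof}
For fixed $n$, the functions $p_i$ are bounded and have bounded derivatives of all orders. This holds because $\rho$ and $\tilde\nu$ are comparable kernels, $\ln\rho$ is Lipschitz, and the measures have bounded support. Write $p=(p_1,\dots,p_d)$, and let $\xi$ solve
\[
\xi_t=x-\Theta+Z_t-\int_0^tp(\xi_{t'})\,dt'
\]
on all of $\R^d$, in which $Z$ is the net income of the CL model. Let $\sigma$ be the time at which $\int_0^tp_0(\xi_{t'})\,dt'$ reaches an independent standard exponential variable. Before $\pi_n$ closes, $\xi=\widetilde X-\Theta$.

First, we identify the occupation measure of $\xi$. For smooth, bounded $\phi$ with bounded derivatives, It\^o's formula for the diffusion reads
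\[
\phi(x)=\int G_D\phi\,dm+\sum_{i=1}^d\int\partial_i\phi\,dq_i+\int\phi\,dq_0.
\]
Take $\phi=\rho*\psi$, with $\psi\in C_b^2(\R^d)$. By \eqref{eq:exchange}, $G_D\phi=\tilde\nu*G_n\psi$, so
\begin{equation}\label{eq:adjoint}
\E\psi(\xi_0)=\int\big(G_n\psi+p\cdot\nabla\psi+p_0\psi\big)(y)\,\bar m(y)\,dy.
\end{equation}
Let $\mathcal T_t$ be the semigroup of $\xi$ killed at the rate $\del+p_0$. Because the noise is additive, $\mathcal T_t$ is bounded on $C_b^2$, locally uniformly in $t$. For $\varphi\in C_c^\infty$, take $\psi=\int_0^T\mathcal T_t\varphi\,dt$. The expression in parentheses in \eqref{eq:adjoint} then equals $\varphi-\mathcal T_T\varphi$. Letting $T\to\infty$ gives
\begin{equation}\label{eq:newocc}
\E\int_0^\sigma e^{-\del t}\varphi(\xi_t)\,dt=\int\varphi(y)\bar m(y)\,dy=\int\tilde\nu*\varphi\,dm.
\end{equation}
This identity between measures extends to all Borel $\varphi$ of at most linear growth. With $\varphi=f$, it shows that $\E\int_0^\sigma e^{-\del t}f(\xi_t)\,dt\ge J_D(x;\pi)-C\eta$.

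Second, we stop $\xi$ at $\zeta_0=\sigma\wedge\inf\{t\ge0:\xi_t\notin K\}$. The function $U=\rho*v_D$ is non-negative and non-decreasing, and it is at most $C\eta$ outside the interior of $K$. By It\^o's formula on $[\zeta_0,\sigma]$, \eqref{eq:U}, and \eqref{eq:newocc},
\[
\E\int_{\zeta_0}^\sigma e^{-\del t}f(\xi_t)\,dt\le\E\big[e^{-\del\zeta_0}U(\xi_{\zeta_0});\,\zeta_0<\sigma\big]+C\int\rho*e\,dm\le C\eta.
\]
For the last inequality, note that $\rho*e(z)\le C\eta+\sum_i(\varphi_i+\bar\varphi_i)(z_i)$ on $K$, with $\varphi_i=\rho_i*\rho_i$, and apply \eqref{eq:layer}. Thus, paying at the rate $p(\xi_t)$ until $\zeta_0$ is a CL strategy for $x-\Theta$ with $J_n\ge J_D(x;\pi)-C\eta$.

Finally, use Lemma \ref{lem:shift} to move this strategy to the initial surplus $x-r_n^*\one$, at a cost of at most $C\eps_n$. Viewed as a strategy for $x$, the result is exactly $\pi_n$. By Lemma \ref{lem:buffer}, or directly by \eqref{eq:decomp} if $r_n^*=0$,
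\[
P_n(x;\pi_n)\ge s(x)+J_D(x;\pi)-C\eps_n=P_D(x;\pi)-C\eps_n.
\]
The upper bound in Theorem \ref{thm:value} completes the proof.
\end{proof}

\subsection{Exact order of the error}

In this subsection, we assume
\begin{equation}\label{eq:sharpass}
\text{no reinsurance},\quad d\ge2,\quad\beta<1,\quad\Sigma\text{ positive definite},\quad s(\mu)>0,\quad\E|Y|^3<\infty.
\end{equation}
Let $\bar F(u)=\max_i\Pb(Y_i>u)$ and $E_n=\sup_{x\in K}|V_n(x)-V_D(x)|$. We begin by showing that a small surplus in the first line has a proportionate franchise value, but only if the second line keeps some surplus.

\begin{lemma}\label{lem:corner}
Assume \eqref{eq:sharpass}. There exists $c_1>0$ such that $v_D(\ell,1,\dots,1)\ge c_1\ell$ for all small $\ell>0$. Also, for every $\gamma>0$, there exists $\theta>0$ such that $v_D(x)\le\gamma x_1$ whenever $x\in K$ and $x_1,x_2\le2\theta$.
\end{lemma}

\begin{proof}
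Choose $\epsilon\in(0,1)$ so that $f\ge s(\mu)/2$ on the ball with center $\epsilon\one$ and radius $\epsilon$. Pay the surplus down to $(\ell,\epsilon,\dots,\epsilon)$, pay nothing further, and close on leaving the ball. Hopf's boundary lemma, applied to the solution of $G_Dw=1$ in the ball with zero boundary values, gives the first assertion.

For the second, we have $v_D(x)\le Cw(x_1,x_2)$, in which $w=\E\int_0^\tau e^{-\del t}dt$ and $\tau$ is the exit time of $(x_1+Z^1,x_2+Z^2)$ from the quadrant. The function $w$ solves $G_Dw=1$ in the open quadrant, and $w\le C\min(x_1,x_2)$ by \eqref{eq:life} for these two lines. A linear change of variables makes the covariance the identity. In the new variable $z$, with polar coordinates $(\varrho,\vartheta)$, the quadrant is a wedge $0<\vartheta<\vartheta_0$ with $\vartheta_0<\pi$, and $x_1$ is a multiple of $y=\varrho\sin\vartheta$. If $\tilde\mu$ is the new drift, then $\tilde w=e^{\tilde\mu\cdot z}w$ satisfies $-\Delta\tilde w\le2C'$ for $\varrho<1$, for some constant $C'$.

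Choose $\alpha\in(0,1]$ with $(1+\alpha)\vartheta_0<\pi$. Then $\sin((1+\alpha)\vartheta)$ is comparable to $\sin\vartheta$ on $[0,\vartheta_0]$. For large $C''$, the function
\[
C''\varrho^{1+\alpha}\sin\big((1+\alpha)\vartheta\big)-C'y^2
\]
dominates $\tilde w$ on the boundary of the sector $\varrho<1$, and its Laplacian equals $-2C'$. By the maximum principle, $w\le Cx_1\varrho^\alpha$ in the sector, which proves the second assertion.
\end{proof}

\begin{proposition}\label{prop:lower}
Assume \eqref{eq:sharpass}. There exist $M_0>0$ and $c>0$ with the following property. If $u_n\to\infty$ and $u_n\bar F(3u_n)\ge M_0/\sqrt n$ for all large $n$, then, for all large $n$,
\[
\sup_{x\in K}\big(V_D(x)-V_n(x)\big)\ge\frac{c\,u_n}{\sqrt n}.
\]
\end{proposition}

\begin{proof}
By splitting the sequence into at most $d$ subsequences and relabeling the lines, we may assume $\bar F(3u_n)=\Pb(Y_1>3u_n)$. Let $\ell=u_nh$ and $x=(\ell,1,\dots,1)$. The third moment implies $u_n=\mO(n^{1/4})$, so $\ell\to0$; also, $h=o(\ell)$. Consider any CL strategy $\pi$ for $x$. All $o(\ell)$ terms below are uniform in $\pi$. By \eqref{eq:occ},
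\begin{equation}\label{eq:thin}
m_1(I)\le C\ell\,|I|\quad\text{for every interval $I$ of length }|I|\ge h.
\end{equation}

First, we bound $J_n(x;\pi)$. Let $T=\zeta\wedge\inf\{t:X^1_t\ge\sqrt\ell\}$. There are no upward jumps, so $X_T^1=\sqrt\ell$ on $\{T<\zeta\}$. Inequality \eqref{eq:dynkin} with $\phi(y)=y_1$, together with \eqref{eq:deficit} and \eqref{eq:life}, gives
\[
\sqrt\ell\;\E\big[e^{-\del T};\,T<\zeta\big]\le C_1\ell
\]
for a constant $C_1$. Take $\gamma=c_1/(4C_1)$ and the corresponding $\theta$ in Lemma \ref{lem:corner}. Let $\Psi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,\theta]$ and to $1$ on $[2\theta,\infty)$. By that lemma and \eqref{eq:lip}, $v_D(y)\le y_1\big(\gamma+C\Psi(y_2)\big)$ for $y\in K$ with $y_1\le2\theta$. The expected reward before $T$ is at most $C\ell^{3/2}$ by \eqref{eq:thin}. For the reward after $T$, restart and apply Proposition \ref{prop:franchise}. Because $\eta/\sqrt\ell\to0$, we obtain
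\begin{equation}\label{eq:gain}
J_n(x;\pi)\le\frac{c_1\ell}4+o(\ell)+C\sqrt\ell\;\E\big[e^{-\del T}\Psi(X_T^2);\,T<\zeta\big].
\end{equation}

Second, we bound the last term by the time during which line $1$ is nearly empty while line $2$ is not, namely,
\[
I_0=\E\int_0^\zeta e^{-\del t}\,1\{X_t^1\le3\ell,\ X_t^2\ge\theta\}\,dt.
\]
Let $\phi$ be a $C^2$ function with $\phi=0$ on $(-\infty,\ell]$, $0\le\phi''\le(2/\ell)1_{[\ell,2\ell]}$, and $\phi'=1$ on $[2\ell,\infty)$. The function $\Phi(y)=\phi(y_1)\Psi(y_2)$ is non-negative and non-decreasing, and $\Phi(x)=0$. The product rule and \eqref{eq:oneD} give, for $y_1\le1$,
\[
L_n\Phi(y)\le C_\theta+\Psi(y_2)k(y_1),\qquad k(y_1):=\la\int_0^\infty\phi''(y_1-hw)\,\E(Y_1-w)^+dw.
\]
We always have $k\le C/\ell$. For $y_1>3\ell$, only $w>u_n$ contributes to $k$, so \eqref{eq:thin} gives
\[
\int_{(3\ell,\infty)}k\,dm_1\le\frac{2\la}\ell\int_{u_n}^\infty m_1\big([\ell+hw,2\ell+hw]\big)\,\E(Y_1-w)^+dw\le C\ell H(u_n)=o(\ell).
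\]
We may apply \eqref{eq:dynkin} to $\Phi$ because $X^1\le\sqrt\ell$ on $[0,T]$. For large $n$, $\phi(\sqrt\ell)\ge\sqrt\ell/2$, and therefore
\begin{equation}\label{eq:cross}
\frac{\sqrt\ell}2\,\E\big[e^{-\del T}\Psi(X_T^2);\,T<\zeta\big]\le\E\int_0^Te^{-\del t}L_n\Phi(X_t)\,dt\le\frac{CI_0}\ell+o(\ell).
\end{equation}

Third, we bound the loss at ruin from below. In a state counted by $I_0$, a claim with $Y_1>3u_n$ and $hY_2\le\theta/2$ ruins the insurer and leaves at least $\theta/2$ in line $2$. Now $\Pb(Y_1>3u_n)\ge M_0h^2/\ell$, whereas $\Pb(hY_2>\theta/2)\le C_\theta h^3$. By the compensation formula, for large $n$,
\[
\Lambda\ge\frac\theta2\cdot n\la\cdot\frac{M_0h^2}{2\ell}\,I_0=\frac{\theta\la M_0}{4}\cdot\frac{I_0}\ell.
\]
Combining this with \eqref{eq:decomp}, \eqref{eq:deficit}, \eqref{eq:gain}, and \eqref{eq:cross}, we find
\[
P_n(x;\pi)-s(x)\le\frac{c_1\ell}4+o(\ell)+\left(C-\frac{(1-\beta)\theta\la M_0}4\right)\frac{I_0}\ell.
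\]
Neither $C$ nor $\theta$ depends on $M_0$, so we can choose $M_0$ to make the last term non-positive. Then $V_n(x)\le s(x)+c_1\ell/2$ for large $n$, while $V_D(x)\ge s(x)+c_1\ell$ by Lemma \ref{lem:corner}.
\end{proof}

We write $\asymp$ if the ratio of the two sides is eventually bounded above and below by positive constants.

\begin{thm}\label{thm:exact}
Assume \eqref{eq:sharpass}.
\begin{enumerate}
\item[$(i)$] If $Y$ is unbounded, then $\sqrt n\,E_n\to\infty$.
\item[$(ii)$] If $-\ln\bar F(u)\asymp u^\alpha$ with $0<\alpha\le1$, then $E_n\asymp n^{-1/2}(\ln n)^{1/\alpha}$.
\item[$(iii)$] If $\bar F(u)\asymp\Pb(e^{\mathcal N}>u)$, in which $\mathcal N$ is normal with standard deviation $\varsigma>0$, then $E_n\asymp n^{-1/2}\exp\big(\varsigma\sqrt{\ln n}\,\big)$.
\item[$(iv)$] If $\bar F(u)\asymp u^{-\alpha}$ with $\alpha>3$, then $E_n\asymp n^{-(\alpha-2)/(2\alpha-2)}$.
\end{enumerate}
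\end{thm}

\begin{proof}
If $Y$ is unbounded, then $\bar F>0$ everywhere, so Proposition \ref{prop:lower} applies to a sequence $u_n$ that tends to infinity slowly enough. This proves $(i)$.

In the other three cases, let $w_n$ equal $(\ln n)^{1/\alpha}$, $\exp(\varsigma\sqrt{\ln n})$, and $n^{1/(2\alpha-2)}$, respectively. We claim that $u_n=kw_n$ satisfies the hypothesis of Proposition \ref{prop:lower} if the constant $k$ is small, and that $H(kw_n)=\mO(w_n/\sqrt n)$ if $k$ is large. In case $(ii)$, this follows from $\bar F(u)\ge e^{-Cu^\alpha}$ and $H(u)\le e^{-cu^\alpha}$ for large $u$. In case $(iv)$, it follows from $u\bar F(3u)\asymp u^{1-\alpha}$ and $H(u)\asymp u^{2-\alpha}$. In case $(iii)$, it follows from $H(u)\le Cu^2\bar F(u)$ for large $u$ and from
\[
\ln\big(\sqrt n\,w_n\bar F(kw_n)\big)=\Big(\varsigma-\frac{\ln k-\E\mathcal N}\varsigma+o(1)\Big)\sqrt{\ln n}.
\]
Thus, $E_n\ge cw_n/\sqrt n$ and $r_n\le Cw_n/\sqrt n$ for large $n$. Because $\ln n=\mO(w_n)$, Theorem \ref{thm:value} gives the matching upper bound.
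\end{proof}

\begin{example}
Consider two independent lines with positive loadings and no reinsurance. If their claims are exponential, then each line on its own has an error of order $n^{-1/2}$ by \cite{CY2021}. The joint problem with $\beta=0$ has a uniform error of exact order $n^{-1/2}\ln n$. If the claims are Pareto with index $4$, then the uniform error has exact order $n^{-1/3}$ for every $\beta<1$, but it is $\mO(n^{-1/2}\ln n)$ for $\beta=1$. The limit $V_D$ is the same for all $\beta$. \qed
\end{example}

\section{Singular control with state constraints}\label{sec:state}

In this section, $Y$ is any random vector in $\R^d$ with $\E|Y|^3<\infty$. Define $Z$, $\Sigma$, $G_n$, and $G_D$ as before, without reinsurance. Proposition \ref{prop:kernel} still holds because its proof in case (F) uses only the third moment of $Y$.

Let $\mK=\{x:b_j\cdot x\ge0,\ j=1,\dots,j_0\}$ be a polyhedral cone, with unit vectors $b_j$, and let $Q$ be a $d\times d'$ matrix. A control is a right-continuous, non-decreasing process $D$ in $\R^{d'}$ with $D_{0-}=0$, adapted to the augmented filtration of $Z$, such that
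\[
X_t=x+Z_t+QD_t\in\mK\quad\text{for all }t\ge0.
\]
Let $k:\R^d\to[0,\infty)$ be convex and Lipschitz, and let $w\in[0,\infty)^{d'}$. Define $W_n(x)$ and $W_D(x)$ to be the infima, in the two models, of the cost
\[
\E\left[\int_0^\infty e^{-\del t}k(X_t)\,dt+\int_{[0,\infty)}e^{-\del t}\,w\cdot dD_t\right].
\]

\begin{thm}\label{thm:state}
In the setting of this section, suppose the following:
\begin{enumerate}
\item[$(i)$] $b_j^\top\Sigma b_j>0$ for every $j$.
\item[$(ii)$] $Qu_0$ lies in the interior of $\mK$ for some $u_0\ge0$.
\item[$(iii)$] Either all coordinates of $w$ are positive, or $k(x)\ge c|x|-C$ on $\mK$ and all coordinates of $Q^\top p$ are positive for some $p\in\R^d$.
\end{enumerate}
Then, there exist $C$ and $N$ such that, for all $n\ge N$ and $x\in\mK$,
\[
|W_n(x)-W_D(x)|\le C(1+|x|)\,\frac{\ln n}{\sqrt n}.
\]
\end{thm}

\begin{proof}
Let $W$ denote either value function. It is defined on all of $\R^d$ because $D$ may jump at time $0$. Scale $u_0$ so that $z+|z|Qu_0\in\mK$ for all $z$. Adding $|x-y|u_0$ to a control for $y$ produces a control for $x$, and $D_t=u_0\sup_{t'\le t}|Z_{t'}|$ is a control for every $x\in\mK$. It follows that $W$ is Lipschitz, uniformly in $n$, and
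\[
0\le\del W\le k+C\big(1+\operatorname{dist}(\cdot,\mK)\big).
\]
By averaging controls, $W$ is convex. Also, $W(x)\le W(x+Qu)+w\cdot u$ for $u\ge0$. By $(iii)$, every control for $x$ whose cost is at most $W(x)+1$ satisfies
\begin{equation}\label{eq:effort}
\E\int_{[0,\infty)}e^{-\del t}ds(D_t)=\del\,\E\int_0^\infty e^{-\del t}s(D_t)\,dt\le C(1+|x|).
\end{equation}
In the second case of $(iii)$, use $s(D_t)\le Cp\cdot(X_t-x-Z_t)$. Inequality \eqref{eq:effort} also implies $e^{-\del t}\E|X_t|\to0$.

First, we prove the analog of Lemma \ref{lem:super}. By Jensen's inequality, $\E W(y+Z_t)\ge W(y)-Ct$, so
\begin{equation}\label{eq:jensen}
W(y)-e^{-\del t}\E W(y+Z_t)\le t\big(\del W(y)+C\big),\qquad y\in\R^d.
\end{equation}
Let $y$ be interior to $\mK$, and let $\tau$ be the exit time of $y+Z$ from $\mK$. Exert no control before $t\wedge\tau$, and then use a nearly optimal control for a nearby grid point, corrected along $u_0$ as above. This gives
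\[
W(y)\le\E\left[\int_0^{t\wedge\tau}e^{-\del t'}k(y+Z_{t'})\,dt'+e^{-\del(t\wedge\tau)}W(y+Z_{t\wedge\tau})\right].
\]
By \eqref{eq:jensen} and the strong Markov property, replacing $t\wedge\tau$ by $t$ in the last term lowers the right side by at most $t\,\E[\del W(y+Z_\tau)+C;\,\tau<t]=o(t)$. Hence, the left side of \eqref{eq:jensen} is at most $tk(y)+o(t)$ in the interior of $\mK$. Fatou's lemma, with the majorant from \eqref{eq:jensen}, now gives
\[
G(\nu*W)\le\nu*\Big\{k+C\big(1+\operatorname{dist}(\cdot,\mK)\big)1_{\mK^c}\Big\}
\]
for every kernel $\nu$.

Second, let $U=\rho*W$, and let $G'=\del-L'$ be the operator of the other model. Then $|U-W|\le C\eta$ and $U(y)\le U(y+Qu)+w\cdot u$ for $u\ge0$. By \eqref{eq:exchange},
\[
G'U(y)\le k(y)+C\eta+C\sum_j\bar\varphi_j(b_j\cdot y),\qquad y\in\mK,
\]
in which $\bar\varphi_j(u)=\int\rho(z)1\{b_j\cdot z>u\}\,dz$. Consider a control of the other model that satisfies \eqref{eq:effort}. It\^o's formula shows that its cost is at least
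\begin{equation}\label{eq:verif}
W(x)-C\eta-C\sum_j\E\int_0^\infty e^{-\del t}\bar\varphi_j(b_j\cdot X_t)\,dt.
\end{equation}

Finally, for $u\ge0$, choose a convex $C^2$ function $\psi$ with $|\psi'|\le1$, $\psi''$ bounded, and $\psi''\ge1/(4h)$ on $[u-h,u+2h]$. Let $\phi(y)=\psi(b_j\cdot y)$. By $(i)$, $\int_0^1\E(|b_j\cdot Y|-u')^+du'>0$. Taylor's formula, as in \eqref{eq:oneD}, then gives $L'\phi(y)\ge-C+(c/h)1\{b_j\cdot y\in[u,u+h]\}$. Apply It\^o's formula to $e^{-\del t}\big(\phi(X_t)-\phi(x)\big)$, and use $|\nabla\phi|\le1$ and \eqref{eq:effort}, to obtain
\[
\E\int_0^\infty e^{-\del t}\,1\{b_j\cdot X_t\in[u,u+h]\}\,dt\le Ch(1+|x|).
\]
Because $\bar\varphi_j$ is non-increasing, $h\sum_{l\ge0}\bar\varphi_j(lh)\le h+\int|z|\rho(z)\,dz\le C\eta$. Thus, \eqref{eq:verif} is at least $W(x)-C(1+|x|)\eta$. Take the infimum over controls, and then interchange the two models.
\end{proof}

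\begin{remark}
In Theorem \ref{thm:state}, the control does not affect the noise, and it may act instantaneously in both models. In a queueing network, service decisions affect the noise and have bounded rates, so the theorem does not by itself give a rate for the networks of \cite{BG2012}. \qed
\end{remark}

\appendix

\section{The functions $\kappa^a$ and their majorant}\label{app}

Here we prove \eqref{eq:symbol} and \eqref{eq:kappa}. Constants do not depend on $M\ge1$. Fix a real Schwartz function $\chi$ with $\widehat\chi=1$ on the unit ball, and let $\chi_{Mh}(x)=(Mh)^{-d}\chi(x/(Mh))$. Define
\[
g_t^a(x)=\E\,\chi_{Mh}\big(x+\mu^at+(\Sigma^a)^{1/2}B_t\big),\qquad
\kappa^a=\int_0^\infty e^{-\del t}\,(G_n^a-G_D^a)g_t^a\,dt.
\]
The estimates below show that this integral converges in $L^1(\R^d)$. The Fourier transform of $e^{-\del t}g_t^a$ is $\exp(-t\widehat G_D^a)\,\widehat{\chi_{Mh}}$. Hence, $\widehat{\kappa^a}=\big(\widehat G_n^a/\widehat G_D^a-1\big)\widehat{\chi_{Mh}}$, which implies \eqref{eq:symbol}.

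Write $\partial_z=z\cdot\nabla$. Then $(G_n^a-G_D^a)g=-n\la\,\E\big[\mathcal E_{hY^a}g\big]$, in which
\begin{align}
\mathcal E_zg(x)&=g(x-z)-g(x)+\partial_zg(x)-\tfrac12\partial_z^2g(x)\notag\\
&=\int_0^1(1-\theta)\big\{\partial_z^2g(x-\theta z)-\partial_z^2g(x)\big\}d\theta\label{eq:T2}\\
&=-\frac12\int_0^1(1-\theta)^2\,\partial_z^3g(x-\theta z)\,d\theta.\label{eq:T3}
\end{align}
Set $l_t=Mh+\sqrt t$, and note that
\begin{equation}\label{eq:ints}
\int_0^\infty l_t^{-3}dt=\frac1{Mh},\qquad\int_0^\infty e^{-\del t/2}\,l_t^{-2}dt\le C\ln n.
\end{equation}

\medskip\noindent\emph{Case} (F). Fix $a$. Almost surely, $Y^a$ lies in the range of $\Sigma^a$. For $z$ in this range and $j=2,3$, we have
\begin{equation}\label{eq:heat}
\int|\partial_z^jg_t^a|\,dx\le C\Big(\frac{|z|}{l_t}\Big)^j,\qquad
\int|x|\,|\partial_z^jg_t^a|\,dx\le C\Big(\frac{|z|}{l_t}\Big)^j(l_t+t).
\end{equation}
To see this, put the derivatives on $\chi_{Mh}$ if $\sqrt t\le Mh$. Otherwise, put them on the Gaussian density on the range of $\Sigma^a$. The additional term $t$ accounts for the drift.

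By \eqref{eq:T3} and \eqref{eq:heat}, $\int|\mathcal E_zg_t^a|\,dx\le C|z|^3l_t^{-3}$. For the first moment, \eqref{eq:T2} and \eqref{eq:T3} give
\[
\int|x|\,|\mathcal E_zg_t^a|\,dx\le C\min_{j=2,3}\Big(\frac{|z|}{l_t}\Big)^j(l_t+t+|z|)\le C\,\frac{|z|^3}{l_t^3}\,(l_t+t)\le C\,\frac{|z|^3}{l_t^2}\,(1+\sqrt t\,).
\]
In the middle inequality, we use $j=3$ if $|z|\le l_t$ and $j=2$ otherwise. Substitute $z=hY^a$, and use $nh^3=h$ and \eqref{eq:ints}. We obtain $\int|\kappa^a|\,dx\le C/M$ and $\int|x|\,|\kappa^a|\,dx\le C\eta$. Because $A$ is finite, $\kappa^*=\sum_a|\kappa^a|$ satisfies \eqref{eq:kappa}.

\medskip\noindent\emph{Case} (E). The eigenvalues of the matrices $\Sigma^a$ are bounded above and away from zero, and at least one of $Mh/l_t$ and $\sqrt t/l_t$ is $1/2$ or more. Therefore, the functions $x\mapsto l_t^d\,g_t^a(l_tx-\mu^at)$ form a bounded subset of the Schwartz space. Because $|\mu^a|t/l_t\le C\sqrt t$, it follows that
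\[
|\nabla^3g_t^a(x)|\le C(1+\sqrt t\,)^{d+2}\,l_t^{-d-3}\Big(1+\frac{|x|}{l_t}\Big)^{-d-2}.
\]
Because $|hY^a|/l_t\le|Y|$, replacing $x$ by $x-\theta hY^a$ increases the right side by at most the factor $(1+|Y|)^{d+2}$. Thus, \eqref{eq:T3} and $\E|Y|^{d+5}<\infty$ give, for all $a$,
\[
|\kappa^a(x)|\le\kappa^*(x):=Ch\int_0^\infty e^{-\del t/2}\,l_t^{-d-3}\Big(1+\frac{|x|}{l_t}\Big)^{-d-2}dt.
\]
Integrating in $x$ and using \eqref{eq:ints} proves \eqref{eq:kappa}.

\end{document}
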